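# Sizing the Distributional Correction in Off-Policy TD Learning via Sparse Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state bias in off-policy temporal difference (TD) learning can be corrected by the ratio of a design distribution to a mixture fitted to the behaviour data. We ask how many components this mixture needs. With $k$ features and discount factor $\gamma$, we show that $O(k\min\{k,1/(1-\gamma)\})$ components suffice, whatever the number of states. For a suitable design, corrected TD then converges almost surely to the on-policy solution under every ergodic behaviour policy that covers the target. This order is optimal. No family of corrections with a smaller order of parameters can keep the TD matrix negative definite under all behaviour policies, however it is fitted. The lower bound covers Gaussian mixtures, neural density ratios and low-rank dual multipliers. For mixtures with fixed components it persists when all importance ratios are at most three.

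## 1 Introduction

In off-policy prediction, an agent estimates the value function of a target policy from data generated by a behaviour policy. Linear TD learning is stable when states are weighted by the target's stationary distribution (Tsitsiklis & Van Roy, 1997), and it can diverge under other weightings (Baird, 1995). Importance sampling of actions does not help, since it leaves the state frequencies unchanged.

Sowmya, Kesari & Joseph (henceforth SKJ) propose to repair these frequencies directly. They fit an $\ell$-component mixture $h$ to the behaviour's stationary distribution $\nu_b$, choose a design distribution $q$, and multiply each update by $q/h$. Their error bound depends on the accuracy of $h$, which they improve by increasing $\ell$, and their experiments use between 5 and 100 components. Estimating an arbitrary distribution on $n$ states takes about $n$ parameters, which is the cost that function approximation is meant to avoid. But the mixture is only there to make TD work. How large must it be for that purpose?

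In this paper, we determine the answer up to an absolute constant. Write $H=1/(1-\gamma)$. The necessary and sufficient size is
$$k\min\{k,H\}.$$
For the upper bound, we show that every problem has a stable design on at most $2kH$ states, and that a design of the same order reproduces the on-policy solution exactly. The mixture needs to be accurate only on those states. For the lower bound, we exhibit a problem with additive features and $\Theta(k\min\{k,H\})$ states in which every stable weighting is close to the target's stationary distribution. On that problem, stabilizing TD requires as many parameters, up to a constant, as a lookup table.

Most earlier corrections aim at the full density ratio (Hallak & Mannor, 2017; Liu et al., 2018; Nachum et al., 2019), and recent guarantees involve the error with which a class approximates it (van der Laan & Kallus, 2025). Li & Jiang (2026) avoid the ratio in finite-horizon problems by keeping one weight per data point. The closest work is that of Kolter (2011), who showed that the weights need only satisfy a $2k\times2k$ matrix inequality. Its dual has order $k^2$ parameters, and Roderick et al. (2023) reduce this on empirical grounds by using a multiplier of rank four. We lower the guaranteed size from $k^2$ to $kH$ when $H<k$, and we prove what is, to our knowledge, the first matching lower bound. In particular, no fixed rank suffices in general. Small designs are familiar for regression on Monte Carlo returns (Lattimore et al., 2020). Ours use the sparsification theorems of Batson et al. (2012), Boutsidis et al. (2014) and Lau et al. (2024). Applying these directly gives $kH^2$ states, and Lemma 2 removes one factor of $H$.

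## 2 Background

Consider a finite Markov decision process with state space $S$, $|S|=n$, and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P_\pi$ and expected reward $R_\pi$. Put $B=I-\gamma P_\pi$, so that the value function satisfies $BV_\pi=R_\pi$. Values are approximated in a subspace $\mathcal V\subseteq\mathbb R^S$ of dimension $k$. A *feature matrix* $\Phi$, with rows $\phi(s)^\top$, is any matrix whose columns form a basis of $\mathcal V$. We call the decision process, $\pi$ and $\mathcal V$ together a *problem*, and write $M=\min\{k,H\}$.

**Assumption 1** (Target Policy). *$P_\pi$ is irreducible, with stationary distribution $\nu$.*

**Assumption 2** (Admissible Behaviour). *The chain induced by $\pi_b$ is irreducible and aperiodic, with stationary distribution $\nu_b$, and $\pi_b(a|s)>0$ whenever $\pi(a|s)>0$.*

A *correction* is a nonzero function $\zeta:S\to[0,\infty)$. With $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$ and $\phi_t=\phi(s_t)$, corrected TD is
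$$x_{t+1}=x_t+\beta_t\rho_t\zeta(s_t)\big(r_{t+1}+\gamma\phi_{t+1}^\top x_t-\phi_t^\top x_t\big)\phi_t. \tag{1}$$
Its stationary mean update depends on the behaviour only through the *weighting* $w=\zeta\nu_b$. With $\Xi_w=\operatorname{diag}(w)$, that update is
$$\Lambda_wx+\Phi^\top\Xi_wR_\pi,\qquad \Lambda_w=-\Phi^\top\Xi_wB\Phi .$$
Define $\langle u,v\rangle_w=\sum_sw(s)u(s)v(s)$, $\|u\|_w^2=\langle u,u\rangle_w$ and $\mathcal E_w(u)=\langle u,Bu\rangle_w$. We call $w$ *stable* if $\mathcal E_w(u)>0$ for all nonzero $u\in\mathcal V$, and *unstable* if $\mathcal E_w(u)<0$ for some $u\in\mathcal V$.

**Lemma 1.** *If $w$ is stable, then $\Lambda_w$ is negative definite, and hence Hurwitz, for every feature matrix. If $w$ is unstable, then $\Lambda_w$ has an eigenvalue with positive real part for some feature matrix.*

*Proof.* The first claim follows from $x^\top\Lambda_wx=-\mathcal E_w(\Phi x)$. If $\mathcal E_w(u)<0$, extend $u$ to a basis and multiply $u$ by a large constant. The trace of $\Lambda_w$ is minus the sum of $\mathcal E_w$ over the basis, so it becomes positive. $\square$

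Thus stability is the usual negative definiteness condition, which SKJ also use to obtain convergence. Apart from the semidefinite boundary case, it says that the mean dynamics converge however $\mathcal V$ is parametrized. This suits the correction $q/h$, whose fitting never looks at $\Phi$.

A *$d$-parameter family* is a set of corrections $\{\zeta_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^d$, such that $\theta\mapsto\zeta_\theta$ is definable in the real field with exponentiation. This includes every finite formula built from real constants, arithmetic, comparisons, $\exp$ and $\log$. It therefore includes Gaussian mixtures and ReLU or sigmoid networks, while excluding space-filling curves.

A family is *universal* for a problem if, for each admissible behaviour, some $\zeta_\theta\nu_b$ is stable. Let $d^*(k,\gamma)$ be the least $d$ such that every problem with these values of $k$ and $\gamma$ has a universal $d$-parameter family.

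**Theorem 1** (Size of a Universal Correction). *For all $k\ge2$ and $\gamma\in(0,1)$,*
$$\frac{k\min\{k,H\}}{2500}\ \le\ d^*(k,\gamma)\ \le\ \min\left\{\Big\lfloor k\,\frac{1+\gamma}{1-\gamma}\Big\rfloor+1,\ \frac{k(k+1)}2\right\}.$$
*The upper bound is achieved by $q/h$, with $q$ fixed and $h$ a mixture fitted by maximum likelihood.*

Section 3 proves the upper bound and Section 4 the lower bound.

## 3 Our Algorithm

Let $q$ be a design with support $D$, $|D|=m$. We fit the mixture
$$h_\lambda=\sum_{s\in D}\lambda_s\delta_s+\lambda_0\operatorname{Unif}(S\setminus D),$$
where $\delta_s$ is a point mass and the last term is omitted if $D=S$. It has at most $m$ free parameters. The components have disjoint supports, so $\mathcal D_{\rm KL}(\nu_b\|h_\lambda)$ is minimized at $\lambda_s=\nu_b(s)$. The minimizer $h^*$ therefore satisfies
$$(q/h^*)\,\nu_b=q\qquad\text{for every admissible behaviour.} \tag{2}$$
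This holds however poorly $h^*$ fits $\nu_b$ outside $D$.

---
**Algorithm 1:** Off-policy TD with a sparse design

**Input:** a design $q$ with support $D$, and $x_0$. Set $\operatorname{count}(s)=0$ for $s\in D$.

For each transition $(s_t,a_t,r_{t+1},s_{t+1})$, $t\ge0$:

1. If $s_t\notin D$, set $x_{t+1}=x_t$.
2. Otherwise increase $\operatorname{count}(s_t)$ by one, set $\widehat h_t(s_t)=\operatorname{count}(s_t)/(t+1)$, and apply (1) with $\beta_t=1/(t+1)$ and correction $\zeta_t=q(s_t)/\widehat h_t(s_t)$.
---

It remains to make $D$ small. A single state generally contributes an indefinite form to $\mathcal E_w$, so we first write that form as a difference of squares. The scale $\tau$ below is chosen to limit the cancellation between them.

**Lemma 2** (Balanced Splitting). *Let $\tau=\sqrt{1-\gamma^2}$ and $u^\pm=\tau u\pm Bu$. For all $u$ and $w$,*
$$4\tau\,\mathcal E_w(u)=\|u^+\|_w^2-\|u^-\|_w^2,\qquad \|u^+\|_\nu^2+\|u^-\|_\nu^2\le4\,\mathcal E_\nu(u). \tag{3}$$
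*Moreover, $\mathcal E_\nu(u)\ge\|u\|_\nu^2/H$.*

*Proof.* The identity follows by expanding the squares. Jensen's inequality and stationarity give $\|P_\pi u\|_\nu\le\|u\|_\nu$, which implies the last claim. They also give $\|u-Bu\|_\nu^2\le\gamma^2\|u\|_\nu^2$, that is,
$$\tau^2\|u\|_\nu^2+\|Bu\|_\nu^2\le2\mathcal E_\nu(u).$$
The left side equals $\frac12(\|u^+\|_\nu^2+\|u^-\|_\nu^2)$. $\square$

We use two known results. In both, $a_s\in\mathbb R^p$ and $\sum_{s\in S}a_sa_s^\top=I$.

**Fact A** (Boutsidis et al., 2014, dual-set spectral sparsification). *Suppose also that $b_s\in\mathbb R^p$, $\sum_sb_sb_s^\top=I$ and $p<m\le n$. There is $y\ge0$ with at most $m$ nonzero entries such that*
$$\sum_sy_sa_sa_s^\top\succeq(1-\sqrt{p/m})^2I,\qquad\sum_sy_sb_sb_s^\top\preceq(1+\sqrt{p/m})^2I.$$

**Fact B** (Lau et al., 2024, Theorem 1.2). *Let $0<\varepsilon<1$, and let $\mathcal H\subseteq\mathbb R^S$ be a subspace of codimension at most $2p$. There is $y\ge0$ with $O(p/\varepsilon^2)$ nonzero entries such that $y-\mathbf 1\in\mathcal H$ and $\|\sum_sy_sa_sa_s^\top-I\|\le\varepsilon$.*

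To apply them to a space of functions, take a $\nu$-orthonormal basis $e_1,\dots,e_p$ and set $a_s=\sqrt{\nu(s)}\,(e_1(s),\dots,e_p(s))^\top$. For $w=y\nu$, the conclusions then bound $\|v\|_w^2/\|v\|_\nu^2$ on that space.

**Theorem 2** (Sparse Stable Designs). *For every integer $m>k(1+\gamma)/(1-\gamma)$, there is a stable design on at most $m$ states. There is also one on at most $k(k+1)/2$ states.*

*Proof.* If $m\ge n$, take $q=\nu$. Otherwise apply Fact A to $k$-dimensional spaces containing $\{u^+:u\in\mathcal V\}$ and $\{u^-:u\in\mathcal V\}$, respectively. With $\alpha=\sqrt{k/m}$, (3) gives
$$4\tau\mathcal E_w(u)\ge(1-\alpha)^2\|u^+\|_\nu^2-(1+\alpha)^2\|u^-\|_\nu^2\ge4\big[(1+\alpha^2)\tau-2\alpha\big]\mathcal E_\nu(u).$$
The function $2\alpha/(1+\alpha^2)$ increases on $[0,1]$ and equals $\tau$ at $\alpha^2=(1-\gamma)/(1+\gamma)$. Hence the bracket is positive, and normalizing $w$ gives the design.

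For the second claim, $\mathcal E_\nu=\sum_s\nu(s)\mathcal E_{\delta_s}$ lies in the space of quadratic forms on $\mathcal V$, which has dimension $k(k+1)/2$. By Carathéodory's theorem for cones, it is a nonnegative combination of at most that many of the $\mathcal E_{\delta_s}$. $\square$

Together with (2), this proves the upper bound in Theorem 1. For a constant factor more, the steady-state bias can be removed entirely. For stable $q$, let $u_q=\Phi x_q$ be the TD solution. It is the unique element of $\mathcal V$ with $\langle u,R_\pi-Bu_q\rangle_q=0$ for all $u\in\mathcal V$.

**Theorem 3** (Exact Removal of Steady-State Bias). *There is a design $q$ on $O(kM)$ states such that:*

*(i) $\frac12\mathcal E_\nu\le\mathcal E_q\le\frac32\mathcal E_\nu$ on $\mathcal V$;*

*(ii) $u_q$ equals the on-policy solution $u_\nu$;*

*(iii) if the same $q$ is used with any other reward, with value function $V$, the resulting TD solution satisfies $\|u_q-V\|_\nu\le6H\min_{v\in\mathcal V}\|v-V\|_\infty$.*

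*Proof.* Let $\Delta=R_\pi-Bu_\nu$. The $k+1$ linear equations
$$\sum_sq(s)=1,\qquad\sum_sq(s)\phi(s)\Delta(s)=0 \tag{4}$$
hold at $q=\nu$. Apply Fact B to $\mathcal V+B\mathcal V$, whose dimension lies between $k$ and $2k$. Take $\varepsilon=\tau/2$, and choose $\mathcal H$ so that $q=y\nu$ satisfies (4). The support has size $O(k/\tau^2)=O(kH)$. By (3),
$$4\tau\,|\mathcal E_q(u)-\mathcal E_\nu(u)|\le\tfrac\tau2\big(\|u^+\|_\nu^2+\|u^-\|_\nu^2\big)\le2\tau\,\mathcal E_\nu(u).$$
This is (i), and (ii) then follows from (4). We also have $\|u\|_q^2\le\frac32\|u\|_\nu^2$ on $\mathcal V$.

If $H>k$, use Carathéodory's theorem instead. It preserves (4) and both forms $\mathcal E_\nu$ and $\|\cdot\|_\nu^2$ on $\mathcal V$ exactly, with at most $(k+1)^2$ states.

For (iii), fix $v\in\mathcal V$ and put $u=u_q-v$. The TD equation gives $\mathcal E_q(u)=\langle u,B(V-v)\rangle_q$. Hence
$$\frac{\|u\|_\nu^2}{2H}\le\mathcal E_q(u)\le2\sqrt{3/2}\,\|u\|_\nu\|V-v\|_\infty .$$
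So $\|u\|_\nu\le5H\|V-v\|_\infty$, and the triangle inequality finishes the proof. $\square$

**Theorem 4** (Convergence of the Iterates). *If $q$ is stable, then under every admissible behaviour Algorithm 1 satisfies $x_t\to x_q$ almost surely.*

*Proof.* Put $\zeta_t=0$ when $s_t\notin D$. The error $e_t=x_t-x_q$ obeys
$$e_{t+1}=e_t+\frac{G_te_t+v_t}{t+1},$$
where $G_t=\rho_t\zeta_t\phi_t(\gamma\phi_{t+1}-\phi_t)^\top$ and $v_t=G_tx_q+\rho_t\zeta_tr_{t+1}\phi_t$. By the ergodic theorem, almost surely $\zeta_t-q(s_t)/\nu_b(s_t)\to0$, and $G_t$ and $v_t$ are bounded with Cesàro limits $\Lambda_q$ and $0$. Fix such a path.

Let $0<\sigma<1$, $t_0=1$ and $t_{j+1}=\lceil\exp(\sigma)t_j\rceil$. For sums over the block $t_j\le t<t_{j+1}$, summation by parts gives
$$\sum\frac1{t+1}\to\sigma,\qquad\sum\frac{G_t}{t+1}\to\sigma\Lambda_q,\qquad\sum\frac{v_t}{t+1}\to0 .$$
For large $j$, Grönwall's inequality gives $\|e_t-e_{t_j}\|\le K\sigma(1+\|e_{t_j}\|)$ within the block. Consequently, for large $j$,
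$$\|e_{t_{j+1}}-(I+\sigma\Lambda_q)e_{t_j}\|\le K'\sigma^2(1+\|e_{t_j}\|),$$
where $K$ and $K'$ do not depend on $\sigma$. Negative definiteness gives $\|I+\sigma\Lambda_q\|\le1-c\sigma$ for some $c>0$ and all small $\sigma$. Hence $\limsup_t\|e_t\|=O(\sigma)$. Let $\sigma\to0$. $\square$

**Remark 1.** SKJ require $q>0$ everywhere. If $D\ne S$, replace $q$ by $(1-\alpha)q+\alpha\operatorname{Unif}(S\setminus D)$ and keep the same mixture. The weighting becomes $(1-\alpha)q+\alpha\,\nu_b(\cdot\mid S\setminus D)$. For small $\alpha$ this is stable for all behaviours at once.

**Remark 2.** Like the ideal choice $q=\nu$, our designs are computed from the target dynamics, and Theorem 3(ii) also uses the on-policy solution. They use nothing about the behaviour. The theorems bound the size of a correction and make no claim about sample efficiency.

## 4 Hard Instances & Results

### 4.1 Clock–Mode Domain

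A state $(i,j)\in\{1,\dots,N\}\times\mathbb Z_L$ consists of a mode $i$ and a clock reading $j$. There are two actions:

- **Move** advances $j$ by one and, with probability $\eta>0$, redraws $i$ uniformly.
- **Wait** leaves the state unchanged.

The target always moves, so $\nu$ is uniform. A behaviour that moves with probability $\mu(s)\in(0,1)$ is admissible, and direct substitution shows that $\nu_b\propto1/\mu$. Thus every positive distribution occurs as $\nu_b$.

The class $\mathcal V$ consists of the additive functions $u(i,j)=f(i)+g(j)$, so $n=NL$ and $k=N+L-1$. With $b=\gamma\eta$ and $\bar f=\frac1N\sum_if(i)$,
$$Bu=u/H+b\,(f-\bar f)+\gamma\,\big(g(j)-g(j+1)\big). \tag{5}$$
For a distribution $w$ on $S$, write $W_i=\sum_jw(i,j)$.

**Lemma 3** (Mode Marginal). *If the distribution $w$ is not unstable, then every $W_i>0$, and $\chi=N^{-2}\sum_iW_i^{-1}$ satisfies $\sqrt\chi\le1+2/(bH)$. Moreover,*
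$$\sum_i|W_i-1/N|\le\sqrt{\chi-1},\qquad\|f-\bar f\|_w\le\sqrt\chi\,\|f\|_w\quad\text{for all }f.$$

*Proof.* By (5),
$$\mathcal E_w(f)=(b+1/H)\|f\|_w^2-b\bar f\langle f,1\rangle_w .$$
If $W_i=0$, this is negative for a function that is large at $i$ and equals $1$ elsewhere. So we may define $\psi(i)=1/(NW_i)$. Then $\langle f,\psi\rangle_w=\bar f$ and $\|\psi\|_w^2=\chi$. Taking $f=1+\psi/\sqrt\chi$ gives
$$0\le\big(1+1/\sqrt\chi\big)\big[2(b+1/H)-b(1+\sqrt\chi)\big],$$
which is the bound on $\chi$.

Next, $\sum_i|W_i-1/N|\le\|\psi-1\|_w=\sqrt{\chi-1}$ by Cauchy–Schwarz. Finally, with $f_0=f-\langle f,1\rangle_w$,
$$\|f-\bar f\|_w^2=\|f_0\|_w^2+\langle f_0,\psi-1\rangle_w^2\le\chi\|f\|_w^2 .\qquad\square$$

Each function in $\mathcal V$ treats the mode and the clock separately. Stability nevertheless pins down their joint distribution.

**Theorem 5** (Stability Forces an Accurate Correction). *Suppose $\varepsilon=(L/H)^{1/4}\le1/5$, and choose $\eta$ so that $b=\varepsilon^2/L$. Every distribution $w$ that is not unstable satisfies $\|w-\nu\|_1\le5\varepsilon$.*

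*Proof.* We have $H\ge625$, so $\gamma\ge0.998$ and $\eta<1$. Also $1/(bH)=\varepsilon^2$. Lemma 3 gives $\sqrt\chi\le1+2\varepsilon^2$ and
$$\sum_i|W_i-1/N|\le2\varepsilon\sqrt{1+\varepsilon^2}\le2.1\,\varepsilon . \tag{6}$$
Define
$$\omega=\sum_iW_i\sum_j\Big(\frac{w(i,j)}{W_i}-\frac1L\Big)^2 .$$
By Cauchy–Schwarz, $\sum_{i,j}|w(i,j)-W_i/L|\le\sqrt{L\omega}$. In view of (6), it suffices to prove $\sqrt{L\omega}\le2.4\,\varepsilon$. We may assume $\omega>0$.

We test $\mathcal E_w$ on a random additive function. Let $\xi_0,\dots,\xi_{L-1}$ be independent standard normal variables. For $0\le j<L$, set
$$z(j)=\xi_j-\frac1L\sum_l\xi_l,\qquad g(j)=-\sum_{l<j}z(l).$$
Then $g(j)-g(j+1)=z(j)$ on all of $\mathbb Z_L$, and
$$\mathbb E\,g(j)^2=j(L-j)/L\le L/4,\qquad\mathbb E\,g(j)z(j)=j/L\le1 .$$
Let $y$ be the conditional mean of $z$ given the mode:
$$y(i)=\sum_j\frac{w(i,j)}{W_i}z(j)=\sum_j\Big(\frac{w(i,j)}{W_i}-\frac1L\Big)\xi_j .$$
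It satisfies $\mathbb E\langle y,z\rangle_w=\mathbb E\|y\|_w^2=\omega$. Take $f=-\varepsilon^{-1}\sqrt{L/\omega}\;y$ and $u=f+g$. Then
$$\mathbb E\|f\|_w^2=\frac L{\varepsilon^2},\qquad\mathbb E\|u\|_w^2\le L\Big(\frac1\varepsilon+\frac12\Big)^2\le\frac{1.21L}{\varepsilon^2},\qquad\mathbb E\langle u,z\rangle_w\le1-\frac{\sqrt{L\omega}}\varepsilon .$$
By (5), Lemma 3 and Cauchy–Schwarz,
$$0\le\mathbb E\,\mathcal E_w(u)\le\Big(\frac1H+b\sqrt\chi\Big)\frac{1.21L}{\varepsilon^2}+\gamma\Big(1-\frac{\sqrt{L\omega}}\varepsilon\Big).$$
Here $1/H+b\sqrt\chi\le b(1+3\varepsilon^2)\le1.12\,\varepsilon^2/L$. Therefore $\sqrt{L\omega}/\varepsilon\le1+1.36/\gamma\le2.4$. $\square$

The mode changes slowly, so a large $f$ adds little to $\mathcal E_w$. Any imbalance of the clock within a mode then produces a negative cross term that outweighs this cost.

### 4.2 Number of Parameters

We use the following facts about sets definable in the real exponential field (Wilkie, 1996; van den Dries, 1998, Chapter 4). Definable maps do not increase dimension. A finite union has the largest dimension of its parts. Every nonempty definable $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.

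**Lemma 4** (From Support to Parameters). *Suppose that every distribution that is not unstable has at least $m$ positive entries. For any $d$-parameter family with $d\le m-2$, there is a positive distribution $\nu_b$ such that every $\zeta_\theta\nu_b$ is unstable.*

*Proof.* The distributions that are not unstable form a compact set. Their $m$th largest entry is therefore at least some $c>0$.

Let $E$ be the set of $y\in\mathbb R^S$ for which some $\zeta_\theta\exp(y)$ equals a positive constant on some set of $m$ states. Once that set is fixed, $y$ is determined by $\theta$, the constant and the other $n-m$ coordinates. So $E$ is definable, and $\dim E\le d+1+n-m\le n-1$.

Suppose the conclusion fails. Then for each $y\in\mathbb R^S$ some $\zeta_\theta\exp(y)$ is not unstable, so its $m$ largest entries lie within a factor $1/c$ of one another. Hence every $y$ is within sup-distance $\log(1/c)$ of $E$.

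Consider $E'=\{(ty,t):y\in E,\ t>0\}$, which has dimension at most $n$. Approximating $y/t$ by points of $E$ as $t\to0$ shows that $(y,0)\in\overline{E'}\setminus E'$ for every $y\in\mathbb R^S$. Thus $\dim(\overline{E'}\setminus E')\ge n\ge\dim E'$, a contradiction. $\square$

**Proof of the lower bound in Theorem 1.** If $M<1250$, take $L=1$, $N=k$ and $\eta=1$. Lemmas 3 and 4 show that a universal family has $d\ge k-1\ge kM/2500$.

Otherwise take $L=\lfloor M/625\rfloor\ge2M/1875$ and $N=k+1-L\ge0.99k$. Theorem 5 gives $\|w-\nu\|_1\le1$ for every distribution $w$ that is not unstable. Since $\|w-\nu\|_1\ge2(1-|\operatorname{supp}w|/n)$, such a $w$ has at least $n/2$ positive entries. Lemma 4 now gives
$$d\ge\frac n2-1\ge\frac{kM}{1900}-1\ge\frac{kM}{2500}.\qquad\square$$

**Corollary 1.** *On the problems just constructed:*

*(i) For any design and any embedding of the states in $\mathbb R^p$, a universal Gaussian-mixture correction needs at least $kM/(1250(p+1)(p+2))$ components. This holds for every fitting rule, with or without mollification.*

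*(ii) Consider Kolter's constraint $\sum_sw(s)F(s)\succeq0$, where*
$$F(s)=\begin{bmatrix}\phi(s)\phi(s)^\top&\phi(s)\phi'(s)^\top\\ \phi'(s)\phi(s)^\top&\phi(s)\phi(s)^\top\end{bmatrix},\qquad\phi'(s)=\sum_{s'}P_\pi(s,s')\phi(s'),$$
*and the corrections $\exp\operatorname{tr}(UU^\top F(s))$, $U\in\mathbb R^{2k\times r}$, of Roderick et al. (2023). If $r<M/5000$, there is an admissible behaviour for which no $U$ satisfies the constraint.*

*Proof.* The two families have at most $\ell(p+1)(p+2)/2$ and $2kr$ parameters. With fewer than $kM/2500$ parameters, the preceding proof gives a behaviour under which every member yields an unstable weighting. For (ii), testing the constraint on $(x,-x)$ gives $\langle u,P_\pi u\rangle_w\le\|u\|_w^2$ for $u=\Phi x$. So no unstable weighting satisfies it. $\square$

### 4.3 Mild Distribution Shift

Lemma 4 may select a very uneven behaviour policy. The same order of growth is already forced by policies close to the target. For $T\subseteq S$, let $\pi_T$ move with probability $2/3$ on $T$ and $1/3$ elsewhere. Its importance ratios are at most $3$, and its stationary distribution satisfies $\frac12\le\nu_T/\nu\le2$.

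**Theorem 6** (Bounded Importance Ratios). *In the setting of Theorem 5, let $\varepsilon\le1/60$. Let $\mathcal Z$ be any set of corrections whose superlevel sets $\{s:\zeta(s)>c\}$, $\zeta\in\mathcal Z$, $c>0$, form a class of VC dimension at most $n/100$. For all but a fraction $e^{-n/16}$ of the sets $T$, every $\zeta\nu_T$ with $\zeta\in\mathcal Z$ is unstable.*

*Proof.* Suppose $\zeta\nu_T$ is not unstable, and let $w$ be its normalization. For some $a>0$ we have $nw=a\zeta$ on $T$ and $nw=2a\zeta$ elsewhere. Theorem 5 gives $\|w-\nu\|_1\le1/12$, so $|nw(s)-1|<1/3$ at all but $n/4$ states. At these states, $s\in T$ if and only if $a\zeta(s)>2/3$. Hence $T$ differs from a superlevel set in at most $n/4$ states.

By the Sauer–Shelah lemma there are at most $(100e)^{n/100}$ superlevel sets. By Hoeffding's inequality, each is this close to at most a fraction $e^{-n/8}$ of all subsets. The product is at most $e^{-n/16}$. $\square$

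For a positive mixture of $\ell$ fixed components, the superlevel sets are $\{q-ch_\lambda>0\}$. These are positivity sets of a vector space of dimension at most $\ell+1$, so their VC dimension is at most $\ell+1$. For $H\ge60^4$, take $L=\lfloor\min\{k/2,H/60^4\}\rfloor$ and $N=k+1-L$. Then $\Omega(kM)$ components are needed even for these mild behaviours. We have not optimized the constants.

## 5 Conclusion & Future Work

A correction that stabilizes linear TD under all behaviour policies has worst-case size $\Theta(k\min\{k,1/(1-\gamma)\})$. A maximum-likelihood mixture attains this size, and with a suitable design it removes the steady-state bias exactly.

Two questions remain open. First, our lower bounds concern negative definiteness. They do not exclude a smaller correction that is tailored to one feature matrix and makes $\Lambda_w$ merely Hurwitz, and they do not apply to least-squares or gradient TD methods. Second, a sparse design discards the transitions outside its support. It would be useful to know whether the same size can be reached with weights of small variance, learned without a model.

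## References

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 2014.

A. Hallak and S. Mannor. Consistent on-line off-policy evaluation. *ICML*, 2017.

J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.

T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

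O. Nachum, Y. Chow, B. Dai and L. Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. *NeurIPS*, 2019.

M. Roderick, G. Manek, F. Berkenkamp and J. Z. Kolter. Projected off-policy Q-learning (POP-QL) for stabilizing offline reinforcement learning. arXiv:2311.14885, 2023.

E. N. S. V. Sowmya, A. Kesari and A. G. Joseph. Mitigating steady-state bias in off-policy TD learning via distributional correction. OpenReview, QLZAHgiowr.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 1996.
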